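# Lossless Sensitivity Analysis of Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deriving a sensitivity curve in a linear structural causal model (SCM) means identifying a causal quantity when some parameters are held at known values. The PUSHFORWARD theorem of Cinelli et al. (2019) turns one known error covariance in an acyclic model into an ordinary identification problem. It is sound, but it loses solutions. We give a reduction that loses none. For any mixed graph on $n$ nodes, cyclic or not, and any set of known path coefficients and error covariances, we construct a graph with at most $6n$ new nodes in which a quantity is identifiable *if and only if* the known parameters identify it in the original graph. Each known parameter becomes one missing edge, and estimands transfer by substitution. For acyclic graphs, the reduction also accepts known error variances and preserves the whole set of solutions. We prove that preserving solutions can require $(\sqrt2-1)n-2$ new nodes, so the size is optimal up to a constant factor.

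## 1. Introduction

An observational estimate of a causal effect rests on a list of parameters assumed to be zero, and disputes about the estimate often concern one item on that list. Angrist & Krueger (1991), for instance, used quarter of birth as an instrument for schooling. Bound et al. (1995) replied that even a small association between this instrument and the other determinants of earnings could produce a large bias. To assess such an objection, one fixes the disputed parameter at a hypothetical value and recomputes the effect. This is an identification problem with a non-zero constraint.

Most tools for linear SCMs are stated for constraints equal to zero, that is, for missing edges. They include instrumental sets (Brito & Pearl, 2002), the half-trek criterion (Foygel et al., 2012) and auxiliary cutsets (Kumor et al., 2020). The complete algebraic procedures of García-Puente et al. (2010) and Dörfler et al. (2024), and the degree-bounded procedure of Hollering et al. (2026), are formulated in the same setting. Side information has been brought into graphical methods through auxiliary variables (Chen et al., 2016; 2017), equality constraints (Zhang et al., 2021) and iterated half-trek arguments (Ding & Zhang, 2026). These give sufficient conditions.

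The closest work to ours is that of Cinelli et al. (2019), who posed sensitivity analysis as constrained identification. Their Theorem 1, PUSHFORWARD, takes an acyclic graph, a set of known directed edges and one known error covariance. It returns a modified graph such that any coefficient identifiable there is identifiable in the original graph from the known values. The converse fails. They list 100 four-node queries that are missed even when the transformation is paired with a complete identification algorithm. To our knowledge, no graph transformation with a converse has been given since. We make three contributions.

1. We introduce a transformation, MIRROR, under which constrained identifiability is *equivalent* to ordinary identifiability. It absorbs all known parameters at once and allows directed cycles.
2. We construct a covariance matrix for the new graph explicitly from the data and the known values. This converts estimands into sensitivity curves. For acyclic graphs it also preserves the set of solutions, including when the target is not identified.
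3. We prove that a linear number of new nodes is necessary for preserving solutions. Even one known error covariance can force a new node.

Section 2 fixes notation, and Section 3 explains what a reduction must preserve. Section 4 presents MIRROR, and Section 5 uses it to derive sensitivity curves. Section 6 gives the lower bound. Proofs are in the Appendix.

## 2. Preliminaries

Let $G=(V,D,B)$ be a mixed graph without self-loops, with nodes $V=\{1,\dots,n\}$, directed edges $D$ and bidirected edges $B$. We write $Pa(v)$ and $De(v)$ for parents and descendants *in $G$*, with $v\in De(v)$. A *model* $M$ of $G$ consists of equations
$$X_v=\sum_{a\in Pa(v)}\lambda_{av}X_a+U_v,\qquad\text{or}\qquad X=\Lambda X+U,$$
and an error covariance matrix $\mathcal E=(\epsilon_{uv})$. We require $I-\Lambda$ to be invertible, $\mathcal E$ to be positive definite, and $\epsilon_{uv}=0$ for distinct nodes not joined in $B$. The models form an open subset of a Euclidean space, and "almost every" refers to Lebesgue measure. The covariance matrix of $X$ is $\Sigma(M)=(I-\Lambda)^{-1}\mathcal E(I-\Lambda)^{-\top}$. We do not standardize the variables. Since their variances are observed, standardized parameters differ from ours by known factors.

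Let $\theta$ be a set of parameters of $G$, called *sensitivity parameters*. For a positive definite $\Sigma$ and a vector of values $t$, the *solution set* is
$$F_G(\Sigma,t)=\{M:\ \Sigma(M)=\Sigma,\ \theta(M)=t\}.$$
A *quantity* is a rational function of the parameters that is defined at every model, such as a direct or total effect. We use the generic notions of identifiability (Foygel et al., 2012), with known parameters as in Cinelli et al. (2019).

**Definition 1.** A quantity $Q$ is *$\theta$-identifiable* if it is constant on $F_G(\Sigma(M),\theta(M))$ for almost every $M$. It is *rationally $\theta$-identifiable* if it equals a rational function of $\Sigma(M)$ and $\theta(M)$. Such a function is a *sensitivity curve*.

When $\theta=\emptyset$, we write $F_G(\Sigma)$ and drop the prefix.

## 3. Sensitivity analysis and lossless reductions

Two examples show the difficulties. The first is query 33 in Table 3 of Cinelli et al. (2019). Its graph has edges
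$$1\to2,\quad 1\to3,\quad 2\to3,\quad 1\to4,\quad 1\leftrightarrow3,\quad 2\leftrightarrow3,\quad 1\leftrightarrow4,$$
and $\epsilon_{13}$ is known. The total effect of $1$ on $3$ is $\tau=(\sigma_{13}-\epsilon_{13})/\sigma_{11}$. The variable $X_3-\tau X_1=\lambda_{23}U_2+U_3$ is then an instrument for $1\to4$, so
$$\lambda_{14}=(\sigma_{34}-\tau\sigma_{14})/\epsilon_{13}.$$
The procedure based on PUSHFORWARD misses this curve. Deleting $1\leftrightarrow3$ also fails, because any multiple of $X_1$ could then be absorbed into $U_4$. A known covariance can thus be informative precisely because it is non-zero.

For the second example, take $1\to2$, $1\to3$, $2\to3$ with all three bidirected edges, and let $\lambda_{13}=t$ be known. Add a node $s$ with $s\leftrightarrow1$ and $s\leftrightarrow2$. Give it a large variance, and set $\sigma_{s1}=1$, $\sigma_{s2}=0$, $\sigma_{s3}=t$. The missing edge $s\leftrightarrow3$ imposes
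$$\sigma_{s3}-\lambda_{13}\sigma_{s1}-\lambda_{23}\sigma_{s2}=0,$$
which reads $\lambda_{13}=t$. Dörfler et al. (2024) encode equations in this way when studying identification at a given covariance matrix. The solutions are preserved, but the matrix is exceptional. Almost every model of the new graph has $\sigma_{s2}\ne0$, so $\lambda_{13}$ is not identifiable in that graph.

We therefore ask for two properties.

**Definition 2.** Let $G'$ contain the nodes and directed edges of $G$.

- It *preserves identifiability* if each path coefficient of $G$ is identifiable in $G'$ exactly when it is $\theta$-identifiable in $G$.
- It *preserves solutions* if, for almost every model $M$ of $G$, there is a positive definite $\Sigma'$ such that $F_{G'}(\Sigma')$ and $F_G(\Sigma(M),\theta(M))$ yield the same set of vectors $(\lambda_{ab})_{a\to b\in D}$.

A graph with both properties is a *lossless reduction* of $(G,\theta)$.

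## 4. Incorporating constraints without loss

We begin with a single confounded edge: $x\to y$ and $x\leftrightarrow y$. Add three nodes: a *copy* $z$ of $y$, with $x\to z$; a *register* $r$, with $r\leftrightarrow y$ and $r\leftrightarrow z$; and a *probe* $p$, with $p\leftrightarrow x$, $r\to p$ and $r\leftrightarrow p$. Put $c=\epsilon_{zr}/\epsilon_{yr}$ and $\kappa=\lambda_{xz}-c\lambda_{xy}$. Then
$$X_z=cX_y+\kappa X_x+(U_z-cU_y).$$
The last term is uncorrelated with $X_r$ and $X_p$, so these two variables form an instrumental set (Brito & Pearl, 2002) that identifies $c$ and $\kappa$. If we now delete $x\to z$, the data reveal $\lambda_{xy}=-\kappa/c$.

Moreover, $U_z-cU_y$ becomes observable, in the manner of an auxiliary variable (Chen et al., 2016), even when neither error is. The covariance of two such differences contains an error covariance of the original model. We therefore make two sets of copies. The remaining edges are chosen so that the new nodes reveal nothing else.

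**The graph.** Choose a set $A\subseteq V$ of *anchors* that contains $b$ for each $\lambda_{ab}\in\theta$, and contains $u$ and $v$ for each $\epsilon_{uv}\in\theta$. Let $d$ be the largest number of parents of an anchor. There are two *sides* $i\in\{1,2\}$, and $\bar\imath$ denotes the side opposite to $i$.

Side $i$ has a register $r_v^i$ and a copy $v^i$ for each anchor $v$, and a set $P_i$ of $d$ probes. Let $R_i$ be its registers and $Z_i$ its copies and probes. Put $R=R_1\cup R_2$ and $Z=Z_1\cup Z_2$. The graph $G^*$ consists of $G$ and the following edges:

1. $r_u^i\leftrightarrow u$, $r_u^i\leftrightarrow u^i$, and $r_u^i\to v$ for all $v\in De(u)\setminus\{u\}$;
2. $a\to v^i$ for all $a\in Pa(v)$;
3. $r\to z$ for all $r\in R$ and $z\in Z$, except $r_v^i\to v^i$;
4. $r\leftrightarrow z$ for all $r\in R$ and $z\in Z$ on opposite sides;
5. $v\leftrightarrow z$ for all $v\in V\setminus A$ and $z\in Z$;
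6. $z\leftrightarrow z'$ for all distinct $z,z'\in Z$, unless they are a copy and a probe on opposite sides.

The *mirror* of $\lambda_{ab}$ is the edge $a\to b^1$. The mirror of $\epsilon_{uv}$, with $u\le v$, is the edge $u^1\leftrightarrow v^2$.

We mark the variables and parameters of a model of $G^*$ with a plus sign. Regressing out the registers turns such a model $M^+$ into a model $\pi(M^+)$ of $G$. The map $\pi$ leaves the parameters on all edges of $G$ unchanged. It only lowers the error variance of each anchor $v$, by $(\epsilon^+_{vr})^2/\epsilon^+_{rr}$ for each $r\in\{r_v^1,r_v^2\}$.

**The covariance matrix.** No data on the new nodes are needed. Starting from variables $X$ with covariance $\Sigma$, define
$$
\begin{aligned}
X_r^+&=N_r &&(r\in R),\\
X_v^+&=X_v+\textstyle\sum_r w_{vr}N_r &&(v\in V),\\
X_p^+&=Y_p+\textstyle\sum_r w_{pr}N_r &&(p\text{ a probe}),\\
X_z^+&=Y_z+c_zX_v^++\textstyle\sum_{a\in Pa(v)}\kappa_{az}X_a^++\sum_r w_{zr}N_r &&(z=v^i).
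\end{aligned}\tag{1}
$$
The $N_r$ have variances $\nu_r$ and are uncorrelated with each other and with $(X,Y)$. The array $\Gamma$ lists the covariances $\Gamma_{zv}=\operatorname{Cov}(Y_z,X_v)$ and $\Gamma_{zz'}=\operatorname{Cov}(Y_z,Y_{z'})$. Three kinds of entries are fixed at zero:

- $w_{vr}$, when $r=r_u^i$ and $v\notin De(u)$;
- $w_{zr}$, when $z=v^i$ and $r=r_v^i$;
- $\Gamma_{zp}$, when the copy $z$ and the probe $p$ are on opposite sides.

Let $\xi$ collect the remaining entries of $(\nu,w,c,\kappa,\Gamma)$. The covariance matrix of $X^+$ is a polynomial $\Phi(\Sigma,\xi)$. The known values enter by setting
$$
\begin{aligned}
\kappa_{ab^1}&=-c_{b^1}\lambda_{ab} &&(\lambda_{ab}\in\theta),\\
\Gamma_{u^1v^2}&=c_{u^1}c_{v^2}\,\epsilon_{uv} &&(\epsilon_{uv}\in\theta,\ u<v),\\
\Gamma_{v^1v^2}&=c_{v^1}c_{v^2}\Big(\epsilon_{vv}+\textstyle\sum_{r\in\{r_v^1,r_v^2\}}\nu_rw_{vr}^2\Big) &&(\epsilon_{vv}\in\theta).
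\end{aligned}\tag{2}
$$
Let $\eta$ be the coordinates of $\xi$ not fixed by (2). Write $\xi(t,\eta)$ for the result when $\theta=t$, and put $\Phi^+(\Sigma,t,\eta)=\Phi(\Sigma,\xi(t,\eta))$.

**Theorem 1** (MIRROR)**.** *Let $G$ be any mixed graph. Let $\theta$ be any set of path coefficients, error covariances, and error variances of nodes that lie on no directed cycle. Let $G^+$ be $G^*$ with the mirrors of the members of $\theta$ deleted. Then $G^+$ has $4|A|+2d\le6n$ new nodes, and the following hold.*

*(a) A quantity $Q$ is $\theta$-identifiable in $G$ if and only if $Q\circ\pi$ is identifiable in $G^+$. The same equivalence holds for rational identifiability.*

*(b) For every positive definite $\Sigma$ and every $t$, there is a non-empty open set of "admissible" values of $\eta$. Almost every model of $G^+$ has a covariance matrix $\Phi^+(\Sigma,t,\eta)$ with $\eta$ admissible.*

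*(c) If $G$ is acyclic, then so is $G^+$, and for every admissible $\eta$ the map $\pi$ is a bijection from $F_{G^+}(\Phi^+(\Sigma,t,\eta))$ onto $F_G(\Sigma,t)$. In particular, $G^+$ is a lossless reduction.*

Admissibility consists of explicit rank and positive definiteness conditions, given in Appendix A. They can be checked without solving for the unknown parameters.

For a path coefficient, part (a) says that $\lambda_{ab}$ is $\theta$-identifiable in $G$ exactly when the same edge is identifiable in $G^+$. With $A=V$, a single graph $G^*$ serves every choice of sensitivity parameters, and the choice only determines which edges to delete.

## 5. Algorithmic derivation of all sensitivity curves

Let ID be any procedure for ordinary rational identification. On success it returns an estimand $f/h$, where $f$ and $h$ are polynomials in the covariances and $h$ does not vanish on all models. ID need not accept side information of any kind.

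**Algorithm 1** MIRRORID$(G,\theta,Q)$

1. Construct $G^+$.
2. Run ID on $G^+$ and $Q\circ\pi$. If it fails, return FAIL. Otherwise let $f/h$ be its output.
3. Choose $\eta_0$ such that $h(\Phi^+(\Sigma(M),\theta(M),\eta_0))$ is not identically zero in $M$.
4. Return $f(\Phi^+(\Sigma,\theta,\eta_0))\,/\,h(\Phi^+(\Sigma,\theta,\eta_0))$.

**Corollary 1.** *Suppose ID is sound. Then almost every $\eta_0$ is valid in step 3, and step 4 returns a sensitivity curve for $Q$. If ID is also complete, the algorithm succeeds whenever a sensitivity curve exists.*

There is one call to ID, and no ordering of the known edges has to be chosen. Every query solved by a sequence of PUSHFORWARD steps is identifiable in $G^+$, and so are the 100 queries that Cinelli et al. (2019) list as missed.

For acyclic graphs, Theorem 1(c) gives more. When $Q$ is not identified, its set of possible values is the same in the two problems. Also, a value $t$ is refuted by the data exactly when $\Phi^+(\Sigma,t,\eta)$, for admissible $\eta$, is incompatible with $G^+$.

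These results remove the loss in the reduction. They do not give a complete polynomial-time identification algorithm. The graph $G^+$ is dense, and an incomplete criterion may do worse on it than on the output of PUSHFORWARD.

## 6. How many new nodes are needed

PUSHFORWARD adds no nodes, and one might hope for a lossless transformation that is equally economical. None exists. The following bound places no restriction on how the new covariance matrix is obtained.

**Theorem 2.** *Let $n\ge4$ and $1\le k\le\binom{n-1}{2}-1$. There are an acyclic graph $G$ on $n$ nodes and a set $\theta$ of $k$ error covariances such that every acyclic graph on $n'$ nodes that preserves solutions satisfies*
$$\binom{n'+1}{2}\ \ge\ \binom{n+1}{2}+k .$$
*Hence $n'>n$ already for $k=1$, and $n'\ge\sqrt2\,n-2$ for the largest $k$.*

In the example, the solution set determines $(\Sigma,t)$ up to two degrees of freedom, so the new covariance matrix must have room for both $\Sigma$ and $t$. Together, the two theorems show that the worst-case number of new nodes in a lossless reduction of an acyclic model is $\Theta(n)$.

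## 7. Conclusion

Knowing a parameter of a linear SCM is equivalent to deleting one edge from a graph of proportional size. Constrained identification is therefore an instance of ordinary identification, and any complete criterion for the latter applies to sensitivity analysis. We leave open the best constant in the size bound, whether one known covariance can always be absorbed by a bounded number of nodes, and whether known total effects can be treated in the same way.

## Appendix

### A. Proofs of Theorem 1 and Corollary 1

Adding variables to express constraints is an old idea. It appears in the phantom variables of Rindskopf (1984), which rely on fixed or equal coefficients, and in the gadgets of Dörfler et al. (2024), which rely on specially chosen covariances. Here every parameter of $G^+$ must be free. We handle this by showing that $(M,\xi)$ is a system of coordinates for almost all models of $G^*$.

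Apart from those missing in $G$, the bidirected edges missing in $G^*$ are:

- **(N1)** between two registers;
- **(N2)** between $r_u^i$ and any node of $V\cup Z_i$ other than $u$ and $u^i$;
- **(N3)** between an anchor and a node of $Z$;
- **(N4)** between a copy and a probe on opposite sides.

The *register part* of a variable is its linear projection on the register variables, and its *residual* is what remains.

Let $X^+$ be indexed by the nodes of $G^*$ and have a positive definite covariance matrix. For a copy $z=v^i$, let $J_z$ be the vector formed by $X^+_{r_v^i}$ and the residuals of $X^+_p$ for $p\in P_{\bar\imath}$. Put
$$C_z=\operatorname{Cov}\big(J_z,\ (X_a^+)_{a\in\{v\}\cup Pa(v)}\big).$$
The covariance matrix is *regular* if every $C_z$ has full column rank and every $\operatorname{Cov}(X^+_{r_v^i},X_v^+)$ is non-zero. A model is regular if its covariance matrix is.

We call $\xi$ *admissible for $\Sigma$* if $\Phi(\Sigma,\xi)$ is positive definite and regular. The change of variables (1) is unit triangular. Hence $\Phi(\Sigma,\xi)$ is positive definite exactly when the covariance matrix prescribed for $(N,X,Y)$ is.

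**Lemma 1.** *On admissible pairs, $(\Sigma,\xi)$ is given by an everywhere defined rational function of $\Phi(\Sigma,\xi)$.*

*Proof.* The register variances are $\nu$. Regression on the registers gives $w_{vr}$ and $w_{pr}$, with residuals $X_v$ and $Y_p$.

Let $z=v^i$. The zeros imposed on $w$ and $\Gamma$ make $J_z$ uncorrelated with $Y_z+\sum_rw_{zr}N_r$. Thus
$$\operatorname{Cov}(J_z,X_z^+)=C_z\,\big(c_z,(\kappa_{az})_a\big)^\top.$$
Multiplying by $(C_z^\top C_z)^{-1}C_z^\top$ gives $c_z$ and the $\kappa_{az}$. Regressing $X_z^+-c_zX_v^+-\sum_a\kappa_{az}X_a^+$ on the registers then gives $w_{zr}$ and $Y_z$. Now $X$ and $Y$ are known linear combinations of $X^+$, which determines $\Sigma$ and $\Gamma$. ∎

For a model $M$ of $G$ and a register $r=r_v^i$, define
$$g_r=w_{vr}-\sum_{a\in Pa(v)}\lambda_{av}w_{ar}.$$
If $v$ lies on no directed cycle, none of its parents is in $De(v)$. In that case $g_r=w_{vr}$, which is non-zero for admissible $\xi$.

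**Lemma 2.** *There is a bijection $\Psi$ from*
$$\{(M,\xi):\ \xi\text{ is admissible for }\Sigma(M),\ \text{all }g_r\ne0\}$$
*onto the regular models of $G^*$. Both $\Psi$ and its inverse are rational and everywhere defined. The model $M^+=\Psi(M,\xi)$ satisfies $\pi(M^+)=M$, $\Sigma(M^+)=\Phi(\Sigma(M),\xi)$, and*
$$\lambda^+_{av^i}=\kappa_{av^i}+c_{v^i}\lambda_{av},\qquad \epsilon^+_{u^1v^2}=\Gamma_{u^1v^2}-c_{u^1}c_{v^2}\,\epsilon^+_{uv}.\tag{3}$$

*Proof.* **Construction.** Take $X$ from $M$, with errors $U$, and define $X^+$ by (1). Set $U_r^+=N_r$, and $U_v^+=U_v$ for $v\in V\setminus A$. For anchors, set
$$U_v^+=U_v+\sum_{r\in\{r_v^1,r_v^2\}}g_rN_r.\tag{4}$$
For $z\in Z_i$, set
$$E_z=Y_z+\sum_{r\in R_{\bar\imath}}m_{zr}N_r,\qquad 
U_z^+=\begin{cases}E_z+c_zU_v^+&\text{if }z=v^i,\\ E_z&\text{if $z$ is a probe.}\end{cases}\tag{5}$$
For an anchor $u$, the only coefficient $m_{zr}$ that enters $\operatorname{Cov}(U_z^+,U_u^+)$ is the one with $r=r_u^{\bar\imath}$. It is multiplied by $g_r\nu_r\neq0$. So exactly one choice of $m$ satisfies (N3), and we make that choice.

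**Directed edges.** For $v\in V$, the register part of $X_v^+-\sum_a\lambda_{av}X_a^+$ is $\sum_r(w_{vr}-\sum_a\lambda_{av}w_{ar})N_r$, and its residual is $U_v$. If $v\notin De(u)$, then no parent of $v$ is in $De(u)$ either, so the terms for $r_u^1$ and $r_u^2$ vanish. By (4), therefore,
$$X_v^+-\sum_a\lambda_{av}X_a^+-U_v^+\tag{6}$$
is a combination of registers that are parents of $v$ in $G^*$.

For $z=v^i$, define $\lambda^+_{az}$ by (3). Then $X_z^+-\sum_a\lambda^+_{az}X_a^+-U_z^+$ equals $c_z$ times (6), plus $\sum_rw_{zr}N_r-\sum_{r\in R_{\bar\imath}}m_{zr}N_r$. This is a combination of registers other than $r_v^i$. For a probe, $X_p^+-U_p^+$ is a combination of registers.

Thus $X^+=\Lambda^+X^++U^+$, with $\Lambda^+$ supported on the edges of $G^*$. The matrix $I-\Lambda^+$ is block triangular with diagonal blocks $I$, $I-\Lambda$ and $I$. It is therefore invertible, and $\operatorname{Cov}(U^+)$ is positive definite.

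**Bidirected edges.** By (4), $\epsilon^+_{uv}=\epsilon_{uv}$ for distinct $u,v\in V$. Conditions (N1) and (N2) follow from the definitions of the errors, and (N3) holds by the choice of $m$.

Let $z\in Z_1$ and $z'\in Z_2$. The register parts of $E_z$ and $E_{z'}$ lie on opposite sides, so $\operatorname{Cov}(E_z,E_{z'})=\Gamma_{zz'}$. Writing $E_z$ and $E_{z'}$ in terms of $U^+$ and using (N3) gives
$$\Gamma_{zz'}=\begin{cases}\epsilon^+_{zz'}+c_zc_{z'}\epsilon^+_{uv}&\text{if }z=u^1,\ z'=v^2,\\ \epsilon^+_{zz'}&\text{if either node is a probe.}\end{cases}\tag{7}$$
This proves (N4) and the second identity in (3).

We have built a regular model $\Psi(M,\xi)$ with the stated properties, dividing only by the numbers $g_r\nu_r$. We recover $M$ from it by $\pi$, and $\xi$ by Lemma 1. So $\Psi$ is injective and has a rational inverse on its image.

**Surjectivity.** Let $M^+$ be any regular model of $G^*$. Put $N_r=X_r^+=U_r^+$. These are mutually uncorrelated by (N1). Define $w_{vr}$, $X_v$, $w_{pr}$ and $Y_p$ by regression on the registers, and let $U_v$ be the residual of $U_v^+$.

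By (N2), the register part of $U_v^+$ involves only $r_v^1$ and $r_v^2$, and it vanishes if $v\notin A$. Hence $\operatorname{Cov}(U_u,U_v)=\epsilon^+_{uv}$ for $u\ne v$. The matrix $\operatorname{Cov}(U)$ is positive definite, being a Schur complement. Taking residuals in the structural equations gives $X=\Lambda X+U$. This is the model $M=\pi(M^+)$.

The variable $X_v^+$ is a combination of the errors $U_a^+$ and the registers of nodes $a$ with $v\in De(a)$. So (N1) and (N2) give $w_{vr}=0$ when $r=r_u^i$ and $v\notin De(u)$. For $r=r_v^i$, taking the covariance of the equation for $v$ with $N_r$ gives $\epsilon^+_{vr}=\nu_rg_r$. Thus (4) holds.

We claim that $g_r\neq0$. Suppose $g_r=0$ for $r=r_v^i$. Then the register part of $U_v^+$ lies on side $\bar\imath$. For $p\in P_{\bar\imath}$, the register part of $U_p^+$ lies on side $i$ by (N2), and its residual is $Y_p$. By (N3),
$$\operatorname{Cov}(Y_p,U_v)=\operatorname{Cov}(U_p^+,U_v^+)=0.$$
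Hence $X_v^+-\sum_a\lambda_{av}X_a^+$ is uncorrelated with every entry of $J_{v^i}$. The vector $(1,(-\lambda_{av})_a)$ is then in the kernel of $C_{v^i}$, contrary to regularity.

For $z=v^i$ and $r=r_v^i$, we can therefore define
$$c_z=\epsilon^+_{zr}/\epsilon^+_{vr},\qquad \kappa_{az}=\lambda^+_{az}-c_z\lambda_{av},\qquad E_z=U_z^+-c_zU_v^+.\tag{8}$$
Let $Y_z$ be the residual of $E_z$, and put $E_p=U_p^+$ for probes. By (N2) and the choice of $c_z$, each $E_z$ with $z\in Z_i$ is uncorrelated with the registers in $R_i$. So (5) holds for some $m$. Identity (7) follows as before, and (N4) gives the required zeros of $\Gamma$.

Subtract $c_z$ times the structural equation of $v$ from that of $z=v^i$. This shows that $X_z^+-c_zX_v^+-\sum_a\kappa_{az}X_a^+$ equals $Y_z$ plus a combination of registers other than $r_v^i$. That combination defines $w_{zr}$ and completes (1).

Hence $\Sigma(M^+)=\Phi(\Sigma(M),\xi)$, and $\xi$ is admissible. Condition (N3) forces $m$ to be the choice made in the construction. So $M^+$ and $\Psi(M,\xi)$ have the same variables and the same errors. The variables are linearly independent, so the two models are equal. ∎

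**Proof of Theorem 1.** The node count is immediate. Registers have no parents and nodes of $Z$ have no children, so no directed cycle is created.

The models of $G^+$ are the models of $G^*$ whose parameters vanish on the deleted mirrors. By (3) and (4), $\Psi(M,\xi)$ is such a model exactly when (2) holds, that is, when $\xi=\xi(\theta(M),\eta)$. For a known variance $\epsilon_{vv}$, this uses $g_r=w_{vr}$.

Call $\eta$ *admissible for $(\Sigma,t)$* if all $c_z\ne0$ and $\xi(t,\eta)$ is admissible for $\Sigma$. Equations (2) can then be solved for $t$. Together with Lemma 1, this shows that on admissible triples
$$(\Sigma,t,\eta)\ \text{ is a rational function of }\ \Phi^+(\Sigma,t,\eta).\tag{9}$$

*Part (b).* Admissibility is an open condition. To see that it can be met, set all $\nu_r$, all $c_z$ and all $w_{vr_v^i}$ to $1$. For the $j$-th probe $p$ on each side, set $\Gamma_{pa}=a^{j-1}$ for $a\in V=\{1,\dots,n\}$. Set the other coordinates of $\eta$ to zero, except the variances $\Gamma_{zz}$, which we take large enough for positive definiteness. The register row of $C_{v^i}$ is then $(1,0,\dots,0)$. Its probe rows, restricted to $Pa(v)$, form a Vandermonde matrix of rank $|Pa(v)|$. So this $\eta$ is admissible.

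Let $O$ be the open set of pairs $(M,\eta)$ such that $\eta$ is admissible for $(\Sigma(M),\theta(M))$ and all $g_r\ne0$. For fixed $M$, each equation $g_r=0$ defines a hyperplane in $\eta$. Hence every slice $O_M$ is non-empty and open.

By Lemma 2 and (8), the map
$$\Psi^+(M,\eta)=\Psi\big(M,\xi(\theta(M),\eta)\big)$$
is a birational diffeomorphism from $O$ onto the regular models of $G^+$ in which all $\epsilon^+_{v^ir_v^i}\ne0$. This image is non-empty. It is defined by the non-vanishing of finitely many rational functions, since the rank conditions read $\det(C_z^\top C_z)\ne0$. It therefore contains almost every model of $G^+$, which proves (b).

*Part (c).* Let $\Sigma^+=\Phi^+(\Sigma,t,\eta)$ with $\eta$ admissible. Every model in $F_{G^+}(\Sigma^+)$ is regular, so it equals $\Psi(M,\xi')$ for some pair. Lemma 1 gives $\Sigma(M)=\Sigma$ and $\xi'=\xi(t,\eta)$. Since $\xi'$ satisfies (2) for $M$ and all $c_z\neq0$, we get $\theta(M)=t$. Conversely, if $M\in F_G(\Sigma,t)$ and all $g_r\ne0$, then $\Psi^+(M,\eta)\in F_{G^+}(\Sigma^+)$. So $\pi$ is a bijection
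$$F_{G^+}(\Sigma^+)\ \longrightarrow\ \{M\in F_G(\Sigma,t):\ \text{all }g_r(M,\eta)\ne0\}.\tag{10}$$
For acyclic $G$ the condition on $g_r$ always holds. This proves the bijection in (c).

*Part (a).* Call a model *ambiguous* if the target quantity is not constant on its solution set. The ambiguous models of either graph form a semialgebraic, hence measurable, set.

If $M$ is not ambiguous, then by (10) no $\Psi^+(M,\eta)$ is. If $M$ is ambiguous, choose $M'$ in its solution set with $Q(M')\ne Q(M)$. For $\eta\in O_M$ outside finitely many hyperplanes, all $g_r(M',\eta)\ne0$, and (10) shows that $\Psi^+(M,\eta)$ is ambiguous.

Every slice $O_M$ has positive measure, and $\Psi^+$ is a diffeomorphism onto a set of full measure. By Fubini's theorem, the ambiguous models of $G$ form a null set exactly when those of $G^+$ do. This is the first equivalence.

For the second, let $K$ be the field of real rational functions of $M$, and let $K_0$ be the subfield generated over $\mathbb R$ by $\Sigma(M)$ and $\theta(M)$. The birational map $\Psi^+$ identifies the field of rational functions of $M^+$ with $K(\eta)$, where the coordinates of $\eta$ are indeterminates over $K$. It identifies $Q\circ\pi$ with $Q$. By (9), and since $\Phi^+$ is polynomial, the entries of $\Sigma(M^+)$ generate $K_0(\eta)$.

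It remains to check that $K\cap K_0(\eta)=K_0$. Suppose $Q\in K$ and $Q\,h(\eta)=f(\eta)$, with $f,h\in K_0[\eta]$ and $h\ne0$. Comparing the coefficients of a monomial that occurs in $h$ gives $Q\in K_0$. ∎

**Proof of Corollary 1.** Write $\Sigma^+=\Phi^+(\Sigma(M),\theta(M),\eta)$. If ID is sound, then $Q(M)\,h(\Sigma^+)=f(\Sigma^+)$ on the non-empty open set $O$. This is therefore an identity in $K[\eta]$. The element $h(\Sigma^+)$ is non-zero, because $\Psi^+(O)$ has full measure. It stays non-zero in $K$ under almost every substitution $\eta=\eta_0$, and dividing by it gives the curve. Completeness follows from Theorem 1(a). ∎

### B. Proof of Theorem 2

We use two standard facts (Bochnak et al., 1998, Chapters 2 and 9). A set defined by a first-order formula over the reals is semialgebraic. If every non-empty fiber of a continuous semialgebraic map has dimension at least (at most) $j$, then the dimension of its domain is at least (at most) $j$ plus that of its image.

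**The example.** Let $G$ have all directed edges $u\to v$ with $u<v$, and all bidirected edges $1\leftrightarrow v$. Add $k$ bidirected edges within $\{2,\dots,n\}$, avoiding the pair $(n-1,n)$. Let $\theta$ be these $k$ covariances. Extend $t$ by zeros to all pairs $2\le u<v\le n$.

Write $L=I-\Lambda$, with rows $\ell_v$. The coefficients of the models in $F_G(\Sigma,t)$ form the set
$$\mathcal L(\Sigma,t)=\{L\text{ unit lower triangular}:\ \ell_u^\top\Sigma\,\ell_v=t_{uv}\ \text{ for }2\le u<v\le n\}.$$

For positive definite $\Sigma$, any prescribed off-diagonal entries of $L\Sigma L^\top$ determine a unique $L$. Indeed, given the earlier rows, row $v$ solves a linear system whose matrix is the product of the leading $(v-1)\times(v-1)$ blocks of $L$ and $\Sigma$, and both blocks are invertible.

So $L=L(\Sigma,t,s)$ depends smoothly on $\Sigma$, $t$ and the vector $s\in\mathbb R^{n-1}$ of covariances $\epsilon_{1v}$. As $s$ varies, it runs through $\mathcal L(\Sigma,t)$. The triple $(\Sigma,t,s)$ is a smooth system of coordinates for the models of $G$.

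**The solution set nearly determines $(\Sigma,t)$.** Let $\mathcal K(\Sigma,t)$ be the space of symmetric matrices $S$ with the following property: for all $2\le u<v\le n$, the number $\ell_u^\top S\ell_v$ is constant on $\mathcal L(\Sigma,t)$, and it is zero for $(u,v)=(n-1,n)$. If $\mathcal L(\Sigma_1,t_1)=\mathcal L(\Sigma,t)$, then $\Sigma_1\in\mathcal K(\Sigma,t)$. Fixing one $L$ in this set also expresses $t_1$ as a linear function of $\Sigma_1$.

We first bound $\mathcal K(I,0)$. Let $e_j$ be the standard basis vectors. For $2\le u<v\le n$ and real $x,y$, the rows
$$\ell_u=e_u+xe_1,\qquad \ell_v=e_v+y(e_1-xe_u),\qquad \ell_j=e_j\quad(j\ne u,v)$$
define an element of $\mathcal L(I,0)$. For $S\in\mathcal K(I,0)$, the polynomial
$$\ell_u^\top S\ell_v=S_{uv}+xS_{1v}+yS_{1u}+xy(S_{11}-S_{uu})-x^2yS_{1u}$$
must be constant. Hence $S_{1j}=0$ for all $j\ge2$, and $S_{uu}=S_{11}$ for all $u\le n-1$.

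For $j\ge2$ distinct from $u$ and $v$, the polynomial $\ell_j^\top S\ell_v=S_{jv}-xyS_{ju}$ must also be constant, so $S_{ju}=0$. Taking $v=n$ clears all off-diagonal entries within $\{2,\dots,n-1\}$. Taking $v=n-1$ and $j=n$ gives $S_{un}=0$ for $2\le u\le n-2$. Finally, $L=I$ gives $S_{n-1,n}=0$. Thus $S$ lies in the span of $I$ and $e_ne_n^\top$.

The space $\mathcal K(\Sigma,t)$ is defined by linear equations, indexed by $s$ and by pairs $(u,v)$, whose coefficients are continuous in $(\Sigma,t)$. At $(I,0)$, finitely many of them already have a solution space of dimension at most $2$. Their rank cannot drop nearby. So $\dim\mathcal K(\Sigma,t)\le2$ on an open ball $\mathcal B$ around $(I,0)$, which we take small enough that $\Sigma$ stays positive definite.

**Counting dimensions.** Let $G'$ be an acyclic graph on $n'$ nodes that preserves solutions. Let $\mathcal C$ be the set of triples $(\Sigma,t,\Sigma')$ such that $(\Sigma,t)\in\mathcal B$, the matrix $\Sigma'$ is positive definite, and $F_{G'}(\Sigma')$ yields exactly $\mathcal L(\Sigma,t)$ on the edges of $G$. This set is semialgebraic.

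Project $\mathcal C$ to $(\Sigma,t)$. By Definition 2 and the coordinates $(\Sigma,t,s)$, the image has full measure in $\mathcal B$. It therefore has dimension $\binom{n+1}2+k$.

Let $q$ be a node of $G'$ without children. Replace $\Sigma'$ by $\alpha\Sigma'+\beta e_qe_q^\top$, with $\alpha,\beta>0$. For every $\Lambda'$, this multiplies the off-diagonal entries of $(I-\Lambda')\Sigma'(I-\Lambda')^\top$ by $\alpha$, so the compatible coefficients do not change. Each non-empty fiber thus has dimension at least $2$, and
$$\dim\mathcal C\ \ge\ \binom{n+1}2+k+2.$$

Now project $\mathcal C$ to $\Sigma'$. All pairs $(\Sigma,t)$ in one fiber share the same set $\mathcal L$. By the bound on $\mathcal K$, the fiber has dimension at most $2$. Hence
$$\dim\mathcal C\ \le\ \binom{n'+1}2+2.$$
The two inequalities give the stated bound.

For $k=\binom{n-1}2-1$, the bound reads $n'(n'+1)\ge2n(n-1)$. Then $(n'+\tfrac12)^2\ge2n^2-2n+\tfrac14\ge(\sqrt2\,n-\tfrac32)^2$, so $n'\ge\sqrt2\,n-2$. ∎
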